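# A Square-Root Law for Block-Diagonal Sketching in Sparse Regression and Convex Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small a block-diagonal sketch can be when the local sketch sizes are fitted to the instance and nodes may stay silent. For the LASSO with parameter $\lambda$ and rows held by $L$ nodes, the existing bound is linear in a heterogeneity measure $\nu\le L$ and uses every node. We show that the true dependence is on $\sqrt\nu$. A block-diagonal sketch with $O(\lambda^{-2}+\sqrt\nu/\lambda)$ rows preserves the solution set exactly, and this order is necessary even for a factor-two approximation. For Gaussian blocks and relative error $\varepsilon\le\lambda^2$, the optimal size is $1/(\varepsilon\lambda^2)+\sqrt\nu/\lambda$, up to one logarithm. A square-root law also holds for noiseless recovery with any convex regularizer. Every closed convex cone of statistical dimension $D\le L$ admits a set of $O(\sqrt{LD/\log(eL/D)})$ nodes on which none of its nonzero vectors vanishes, and this order is sharp. The result is a coordinate version of Gordon's escape theorem, with no incoherence assumption.

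## I. Introduction

Consider a matrix $A\in\mathbb R^{n\times d}$ with columns $a_1,\dots,a_d$, a response $b\in\mathbb R^n$ and a parameter $\lambda\in(0,1)$. The LASSO objective and its sketched version are
$$F(x):=\|Ax-b\|_2^2+\lambda\|x\|_1,\qquad F_S(x):=\|S(Ax-b)\|_2^2+\lambda\|x\|_1,$$
where $S\in\mathbb R^{m\times n}$. One wants a small sketch size $m$ for which minimizing $F_S$ nearly minimizes $F$. Following [1], [2], we normalize the data by $\|A\|_2\le1$ and $\|b\|_2\le1$.

Suppose that the rows are divided among $L$ nodes, with $[A_\ell,b_\ell]$ stored at node $\ell$. If each node compresses its own rows, then $S=\mathrm{blkdiag}(S_1,\dots,S_L)$, where $S_\ell$ has $m_\ell$ rows. Shashank S, Chakraborty and Kar [1] bound the total size of such a sketch in terms of the heterogeneity measure
$$\nu:=\frac{\sum_{\ell}\|[A_\ell,b_\ell]\|_2^2}{\|[A,b]\|_2^2}\in[1,L].$$
Their bound combines two costs. One comes from the block-diagonal structure, and the other from their rule for choosing the sizes $m_\ell$. This paper isolates the first cost, which no rule can avoid.

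### A. Existing Work and Research Question

The closest results fall into three groups.

*Sketches for the LASSO.* A dense Gaussian sketch attains relative error $\varepsilon$ with $O(\log d/(\varepsilon^2\lambda^2))$ rows [2, Thm. 12]. The block-diagonal Gaussian sketch of [1] uses about $\nu$ times as many. Its local sizes are rounded up, so it also has at least $L$ rows.

*Block-diagonal embeddings.* Local sizes based on coherence [3] or on block leverage scores [4] give subspace embeddings. These have at least $\operatorname{rank}(A)$ rows. Restricted isometry bounds for block-diagonal matrices avoid the rank, but depend on the coherence of the sparsity basis [5].

*Recovery of a fixed signal.* The number of dense Gaussian measurements needed for convex recovery is governed by the statistical dimension of a cone [7]–[9]. The underlying comparison inequality extends to $L$ independent blocks, at the cost of a factor $2^L$ in the failure probability [10]. This form is not suited to sketches with far fewer than $L$ rows. For $\ell_1$ minimization, Adcock, Boyer and Brugiapaglia [6] adapt the sampling distribution to the support of the signal. For an $s$-sparse signal with random signs and an arbitrary orthogonal matrix, [6, Thm. 3.3 and Eq. (22)] gives $O(s\sqrt n\log^2n)$ rows.

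These results leave the following question open.

> *(Q) If the local sketch sizes may be chosen freely for each instance, and may be zero, how must the total size grow with the heterogeneity and with the number of nodes?*

### B. Contributions

1. *General blocks.* Every LASSO instance has a block-diagonal sketch with $O(\lambda^{-2}+\sqrt\nu/\lambda)$ rows and exactly the original minimizers (Theorem 5). The bound has no logarithms and does not involve $d$ or $L$. It is optimal up to an absolute constant (Theorem 7).

2. *Gaussian blocks.* For $\varepsilon\le\lambda^2$, changing only the sizes and scale factors in the sketch of [1] reduces its size to
$$O\Big(\Big(\frac1{\varepsilon\lambda^2}+\frac{\sqrt\nu}{\lambda}\Big)\log\frac{2d}{\delta}\Big),$$
where $\delta$ is the failure probability (Theorem 6). Heterogeneity thus costs an additive term that does not depend on the accuracy. Both terms are necessary (Theorem 7).

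3. *Arbitrary convex regularizers.* For a cone of statistical dimension $D\le L$, the worst-case number of nodes needed for exact recovery is $\Theta(\sqrt{LD/\log(eL/D)})$. Gaussian blocks need $D+\sqrt{LD}$ rows in the worst case, up to logarithms (Theorem 8). In particular, basis pursuit recovers any $s$-sparse vector from $O(\sqrt{ns})$ suitably chosen rows of any orthogonal matrix, and this is sharp (Proposition 10).

Our sketches depend on the optimal residual or on the cone. Unlike [1], we do not give a low-communication procedure for computing the sizes. The results describe the best that any such procedure can achieve.

### C. Related Work

The proofs draw on two lines of work.

*Discrepancy and sparsification.* Theorem 5 uses partial coloring [11]. Deriving approximate Carathéodory bounds from discrepancy is a known method [12], and Lemma 12 is a version of it that preserves some coordinates exactly. The count of nearly active columns in Lemma 11 is the usual argument bounding the LASSO support [13]. Taking one sketched row from a randomly selected block appears in [4].

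*Coordinate sections and change of density.* Giannopoulos and Milman [14] prove low $M^*$-estimates on coordinate subspaces for convex bodies. Our main tool for cones, Lemma 14, plays the role that block Lewis weights [15] play for subspaces. Its proof adapts the hypercontractive proof of the level-one inequality [16] to maps with values in a cone. Hypercontractive smoothing of convex objects is also used in [17].

### D. Organization

Section II gives the setup, the results we quote, the main theorems and an example. Section III contains the proofs, and Section IV concludes. Two technical lemmas are proved in the appendices.

### E. Notation

For a vector or matrix with $n$ rows, the subscript $\ell$ selects the rows of node $\ell$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. The vector $u_J$ agrees with $u$ on $J$ and is zero elsewhere. We write $\mathbf 1$ for the all-ones vector, $e_j$ for a standard basis vector, and $g$ for a standard Gaussian vector. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

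## II. Problem Setup and Main Results

### A. Problem Setup and Key Assumptions

**Problem Setup.** A block-diagonal sketch has blocks $S_\ell\in\mathbb R^{m_\ell\times n_\ell}$ and size $m=\sum_\ell m_\ell$. Node $\ell$ is *silent* if $m_\ell=0$. The sketch is *Gaussian* if $S_\ell=\omega_\ell G_\ell$, where the sizes and the scalars $\omega_\ell$ are deterministic and the $G_\ell$ are independent standard Gaussian matrices. Put $\mathrm{OPT}:=\min F$. A sketch is *$\varepsilon$-accurate* if every minimizer $\tilde x$ of $F_S$ satisfies $F(\tilde x)\le(1+\varepsilon)\mathrm{OPT}$.

**Key Assumptions.** In all statements on the LASSO, $\|A\|_2\le1$, $\|b\|_2\le1$ and $\lambda\in(0,1)$. Then $\mathrm{OPT}\le1$ and $\|[A,b]\|_2^2\le2$, so
$$\sum_\ell\|A_\ell\|_2^2\le2\nu.\tag{1}$$

**Convex Recovery.** Let $b=Ax_0$ and let $f$ be convex. The sketched recovery problem is to minimize $f(x)$ subject to $SAx=Sb$. Let $\mathcal C$ be the closure of the convex cone
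$$\{tA(x-x_0):t\ge0,\ f(x)\le f(x_0)\}.$$
If $\ker S\cap\mathcal C=\{0\}$, then the sketched and unsketched problems have the same solutions.

For any closed convex cone $\mathcal C\subset\mathbb R^n$, put $\mathcal C_1:=\{z\in\mathcal C:\|z\|_2\le1\}$ and
$$\phi(g):=\max_{z\in\mathcal C_1}\langle g,z\rangle,\qquad W(\mathcal C):=\mathbb E\,\phi(g),\qquad D(\mathcal C):=\mathbb E\,\phi(g)^2.$$
The number $D(\mathcal C)$ is the statistical dimension [9]. Since $\phi$ is $1$-Lipschitz, its variance is at most $1$. A nonzero cone contains a ray, so it has $W\ge0.39$ and $D\ge1/2$. Hence every closed convex cone satisfies
$$W(\mathcal C)^2\le D(\mathcal C)\le8W(\mathcal C)^2.\tag{2}$$

### B. Existing Results

The first result is the partial coloring theorem, with its approximation parameter sent to zero by compactness.

**Lemma 1** ([11, Thm. 4]). *Let $y_j\in\mathbb R^N$ and $t_j\ge0$ be finite families with $\sum_j\exp(-t_j^2/16)\le N/16$. There is $\xi\in[-1,1]^N$, with at least $N/2$ entries equal to $\pm1$, such that $|\langle\xi,y_j\rangle|\le t_j\|y_j\|_2$ for all $j$.*

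**Lemma 2** (Vector Bernstein inequality [18]). *Let $X_i$ be independent centered random vectors in a Euclidean space. Suppose that $\sum_i\mathbb E\|X_i\|_2^p\le\frac12p!\,\sigma^2H^{p-2}$ for all integers $p\ge2$. Then, for $t>0$,*
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|_2\ge t\Big)\le2\exp\Big(-\frac{t^2}{2(\sigma^2+Ht)}\Big).$$

**Lemma 3.**

(i) (Hypercontractivity [19].) *For $\rho\in(0,1)$, let $P_\rho f(x):=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,g)$. Under the standard Gaussian measure, $\|P_\rho f\|_{L^2}\le\|f\|_{L^{1+\rho^2}}$.*

(ii) (Sudakov–Fernique [20, Thm. 7.2.11].) *If two centered Gaussian processes satisfy $\mathbb E(X_z-X_{z'})^2\le\mathbb E(Y_z-Y_{z'})^2$ for all $z,z'$, then $\mathbb E\sup X_z\le\mathbb E\sup Y_z$.*

(iii) (Symmetrization and contraction [21].) *Let $Y_i$ be independent integrable random vectors, let $\epsilon_i$ be independent random signs, and let $\mathcal T$ be compact. Then*
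$$\mathbb E\sup_{z\in\mathcal T}\sum_i\big(\mathbb E|\langle Y_i,z\rangle|-|\langle Y_i,z\rangle|\big)\le2\,\mathbb E\sup_{z\in\mathcal T}\sum_i\epsilon_i\langle Y_i,z\rangle.$$

### C. Baseline: Sizes Chosen from Local Norms

We use the next result only for comparison. The term $L$ accounts for rounding.

**Theorem 4** ([1, Thm. 5]). *There is a Gaussian block-diagonal sketch, with $m_\ell$ determined by $\|[A_\ell,b_\ell]\|_2$ and $\|b_\ell\|_2/\|b\|_2$, that is $O(\varepsilon)$-accurate with probability at least $1-\delta$ and has size*
$$m=O\Big(L+\frac{\nu}{\varepsilon^2\lambda^2}\log\frac{d\log(2/(\varepsilon\lambda))}{\delta}\Big).$$

### D. Main Results

#### 1) General Blocks

**Theorem 5.** *For every instance and every partition of its rows, there is a block-diagonal sketch $S$ of size*
$$m\le C\Big(\frac1{\lambda^2}+\frac{\sqrt\nu}{\lambda}\Big)$$
*such that $F_S$ and $F$ have the same minimizers.*

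Section III-C gives the proof. Since $\nu\le L$ and $\min\{L,\lambda^{-2}\}\le\sqrt L/\lambda$, all but $O(\sqrt L/\lambda)$ nodes are silent.

#### 2) Gaussian Blocks

**Theorem 6.** *Let $0<\varepsilon\le\lambda^2$ and $\delta\in(0,1)$. For every instance and every partition, there is a Gaussian block-diagonal sketch of size*
$$m\le C\Big(\frac1{\varepsilon\lambda^2}+\frac{\sqrt\nu}{\lambda}\Big)\log\frac{2d}\delta$$
*that is $\varepsilon$-accurate with probability at least $1-\delta$.*

Section III-D gives the proof.

#### 3) Lower Bounds

**Theorem 7.** *Let $\lambda\le1/8$ and $\nu\ge1$.*

(i) *On some instance of heterogeneity at most $\nu$, every $1$-accurate block-diagonal sketch has $m\ge c(\lambda^{-2}+\sqrt\nu/\lambda)$.*

(ii) *Let $0<\varepsilon\le\lambda^2$. On some instance of heterogeneity at most $\nu$, every Gaussian block-diagonal sketch that is $\varepsilon$-accurate with probability at least $1/2$ has $m\ge c(1/(\varepsilon\lambda^2)+\sqrt\nu/\lambda)$.*

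Section III-E gives the proof.

#### 4) Arbitrary Convex Cones

For a set $I$ of nodes, let $\mathcal C^I:=\{z\in\mathcal C:z_\ell=0\text{ for all }\ell\in I\}$. We say that $I$ *determines* $\mathcal C$ if $\mathcal C^I=\{0\}$. In a recovery problem, the rows held by such a set give the same solutions as the full data.

**Theorem 8.** *Let $\mathcal C\subset\mathbb R^n$ be a nonzero closed convex cone, let $D=D(\mathcal C)$, and fix any partition of the coordinates among $L$ nodes.*

(i) *If $D\le L$, then $\mathcal C$ is determined by a set of at most*
$$C\sqrt{\frac{LD}{\log(eL/D)}}$$
*nodes.*

(ii) *For every $\delta\in(0,1)$, there is a Gaussian block-diagonal sketch of size*
$$m\le C\Big(D\log(eL)+\sqrt{LD\log(eL)}\Big)\log\frac2\delta$$
*such that $\ker S\cap\mathcal C=\{0\}$ with probability at least $1-\delta$.*

(iii) *Conversely, let $1\le D_0\le L$, and give each node one coordinate. Some closed convex cone in $\mathbb R^L$ has statistical dimension at most $D_0$ and no determining set with fewer than $c\sqrt{LD_0/\log(eL/D_0)}$ nodes.*

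Sections III-F and III-G give the proof.

### E. Discussion of the Main Results

Theorems 5 and 7(i) settle (Q) for general blocks, up to a constant, for all $\lambda\le1/8$ and $0\le\varepsilon\le1$. Theorems 6 and 7(ii) settle it for Gaussian blocks, up to a logarithm, when $\varepsilon\le\lambda^2$. For larger $\varepsilon$, Theorem 6 can be applied at accuracy $\lambda^2$. The resulting bound is optimal up to the logarithm when $\nu\ge\lambda^{-6}$. We do not determine the Gaussian rate in the remaining range.

A uniform embedding cannot give these bounds. Condition C1 of [1] requires $S$ to nearly preserve the norm of every column of $A$. On the first instance of Section III-E, this forces every node to contribute a row. Our proofs control the sketch only through its interaction with the optimal residual and the nearly active columns.

In Theorem 8, part (iii) and the example of a subspace show that part (ii) is optimal within a factor $O(\log(eL))$ for constant $\delta$. Convexity is essential. The union of the coordinate axes in $\mathbb R^L$ has $\mathbb E\phi(g)^2=O(\log(eL))$, but only the full set of coordinates determines it.

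When $A$ has orthonormal columns, $\nu$ can take the place of $L$ in convex recovery as well.

**Corollary 9.** *Suppose that $A^\top A=I_d$ and that (1) holds. Every closed convex cone $\mathcal C\subset\operatorname{range}(A)$ is determined by $O(\sqrt{\nu D(\mathcal C)\log(2d)})$ nodes.*

*Proof.* Keep node $\ell$ independently with probability $\pi_\ell=\min\{1,8\log(8d)\|A_\ell\|_2^2\}$, and scale its rows by $\pi_\ell^{-1/2}$. Call this map $M$.

By the matrix Chernoff inequality [22, Thm. 1.1], a sum of independent positive semidefinite matrices of norm at most $R$, with total mean $I_d$, has its spectrum in $[1/2,2]$ with probability at least $1-2de^{-1/(8R)}$. Apply this to $(MA)^\top MA$ with $R=1/(8\log(8d))$, splitting the deterministic terms into small pieces. By Markov's inequality, some outcome keeps $L'\le32\nu\log(8d)$ nodes and satisfies $\frac12\|z\|_2^2\le\|Mz\|_2^2\le2\|z\|_2^2$ on $\operatorname{range}(A)$.

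Lemma 3(ii) gives $W(M\mathcal C)\le2W(\mathcal C)$, so $D(M\mathcal C)\le32D(\mathcal C)$ by (2). If $D(M\mathcal C)\le L'$, apply Theorem 8(i) to $M\mathcal C$. Otherwise use all $L'\le\sqrt{L'D(M\mathcal C)}$ nodes. ∎

### F. Example: Sparsity in an Arbitrary Basis

**Proposition 10.** *Let $A\in\mathbb R^{n\times n}$ be orthogonal and let $x_0$ have $s\ge1$ nonzero entries. There is a set $I$ of at most $C\sqrt{ns}$ rows such that $x_0$ is the unique minimizer of $\|x\|_1$ subject to $(Ax)_I=(Ax_0)_I$. If $n/s$ is an integer at least $2$, then some pair $(A,x_0)$ requires $|I|\ge\sqrt{ns/8}$.*

*Proof.* The descent cone of the $\ell_1$ norm at $x_0$ has statistical dimension at most $\bar D:=\min\{n,Cs\log(en/s)\}$ [8, Prop. 3.10], and $A$ preserves this dimension. Since $\log(en/\bar D)\ge c\log(en/s)$, Theorem 8(i) with $L=n$ gives the upper bound.

For the lower bound, write $n=s(N+1)$. In $\mathbb R^{N+1}$, let $v:=(0,N^{-1/2},\dots,N^{-1/2})$ and $h:=e_1-v$. The reflection $H:=I_{N+1}-hh^\top$ maps $e_1$ to $v$. Take $A=\mathrm{blkdiag}(H,\dots,H)$ and $x_0=(e_1,\dots,e_1)$, so that the problem separates into $s$ copies.

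Suppose that the set $K$ of observed rows in one copy has $|K|<\sqrt N/2$. Choose $j\notin K\cup\{1\}$ and put $x:=v_K-\|v_K\|_1e_j$. Then $\langle h,x\rangle=0$, so $Hx=x$ agrees with $v$ on $K$. Also $\|x\|_1\le2|K|/\sqrt N<1$, so recovery fails. Hence $|I|\ge s\sqrt N/2\ge\sqrt{ns/8}$. ∎

## III. Proofs of the Main Results

### A. Proof Outline

The argument has five parts.

1. Section III-B shows that all but $O(\lambda^{-2})$ columns satisfy the optimality conditions with a margin.
2. Sections III-C and III-D use this margin to silence most nodes, first by partial coloring and then by sampling.
3. Section III-E gives the hard LASSO instances.
4. Section III-F constructs a weighted sum of block norms that dominates the Gaussian process on a convex cone.
5. Section III-G samples nodes according to these weights.

### B. Intermediate Results

Fix a minimizer $x^*$ of $F$ and put $r:=Ax^*-b$, so that $\|r\|_2^2\le\mathrm{OPT}\le1$. Define
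$$J:=\{j:|\langle a_j,r\rangle|\ge\lambda/4\},\qquad E:=\operatorname{span}\{a_j:j\in J\},\qquad k:=\dim E,$$
$$B(u):=2\langle r,Au\rangle+\lambda\big(\|x^*+u\|_1-\|x^*\|_1\big),\qquad\Delta:=S^\top S-I_n.$$

**Lemma 11.** *We have $k\le|J|\le16\|r\|_2^2/\lambda^2$. For every $u$ and every $S$,*
$$B(u)\ge\tfrac\lambda2\|u_{J^c}\|_1,\tag{3}$$
$$F(x^*+u)-\mathrm{OPT}=\|Au\|_2^2+B(u),\tag{4}$$
$$F_S(x^*+u)-F_S(x^*)=\|SAu\|_2^2+B(u)+2\langle\Delta r,Au\rangle.\tag{5}$$

*Proof.* The first claim follows from $|J|\lambda^2/16\le\|A^\top r\|_2^2\le\|r\|_2^2$. By optimality, $-2A^\top r=\lambda s$ for some $s\in\partial\|x^*\|_1$. Thus
$$B(u)=\lambda\sum_j\big(|x_j^*+u_j|-|x_j^*|-s_ju_j\big),$$
and each summand is nonnegative. For $j\notin J$ we have $|s_j|<1/2$, so $x_j^*=0$ and the summand is at least $|u_j|/2$. Expanding the squares gives (4) and (5). ∎

### C. Proof of Theorem 5

The following lemma is proved in Appendix A.

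**Lemma 12.** *Let $v_\ell\in\mathbb R^d$ be a finite family, let $\Sigma:=\sum_\ell\|v_\ell\|_2$, let $J\subset\{1,\dots,d\}$, and let $N_0\ge64(|J|+1)$. There are weights $w_\ell\ge0$, at most $N_0$ of them nonzero, such that $\zeta:=\sum_\ell(w_\ell-1)v_\ell$ satisfies $\zeta_J=0$ and $\|\zeta\|_\infty\le384\,\Sigma/N_0$.*

*Proof of Theorem 5.* Select $k$ coordinates of $\mathbb R^n$ such that restriction to them is injective on $E$. Give weight $w_\ell=1$ to each node that holds a selected coordinate.

Apply Lemma 12 to the other nodes, with $v_\ell:=A_\ell^\top r_\ell$. By the Cauchy–Schwarz inequality and (1),
$$\Sigma\le\sum_\ell\|A_\ell\|_2\|r_\ell\|_2\le\sqrt{2\nu}.$$
The choice $N_0:=64(|J|+1)+3072\sqrt{2\nu}/\lambda$ gives $\zeta_J=0$ and $\|\zeta\|_\infty\le\lambda/8$.

Nodes of weight zero are silent. For each other node, let the rows of $Q_\ell$ be an orthonormal basis of the span of $r_\ell$ and the selected coordinate vectors at that node. Set $S_\ell:=\sqrt{w_\ell}\,Q_\ell$. Then $m\le N_0+2k$, which has the required order, and $S$ is injective on $E$.

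Since $S_\ell^\top S_\ell r_\ell=w_\ell r_\ell$, we have $A^\top\Delta r=\zeta$. By (3),
$$2|\langle\Delta r,Au\rangle|\le\tfrac\lambda4\|u_{J^c}\|_1\le\tfrac12B(u).$$
The right side of (5) is therefore nonnegative, and it vanishes exactly when $B(u)=0$ and $SAu=0$. If $B(u)=0$, then $Au\in E$ by (3), so $SAu=0$ is equivalent to $Au=0$. By (4), these conditions also characterize the minimizers of $F$. ∎

### D. Proof of Theorem 6

*Allocation.* Let the columns of $U\in\mathbb R^{n\times k}$ be an orthonormal basis of $E$. Put $V:=[U,\ r/\lambda]$ and $\theta_\ell:=\|V_\ell\|_F^2$. Lemma 11 gives $\sum_\ell\theta_\ell\le17/\lambda^2$. With $\Lambda:=\log(8d/\delta)$ and a large absolute constant $C_1$, define
$$\mu_\ell:=C_1\Lambda\Big(\frac{\theta_\ell}{\varepsilon}+\sqrt{\theta_\ell}\,\|A_\ell\|_2\Big).\tag{6}$$
By (1) and the Cauchy–Schwarz inequality,
$$\sum_\ell\mu_\ell\le C_1\Lambda\Big(\frac{17}{\varepsilon\lambda^2}+\frac{\sqrt{34\nu}}{\lambda}\Big).\tag{7}$$

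Nodes with $\theta_\ell=0$ are silent and are omitted from sums and maxima below. For the others, let $\pi_\ell:=\min\{1,\mu_\ell\}$ and $h_\ell:=\lceil\mu_\ell\rceil$, and draw independent Bernoulli variables $\iota_\ell$ with means $\pi_\ell$. If $\iota_\ell=0$, the node is silent. Otherwise it uses $S_\ell:=G_\ell/\sqrt{\pi_\ell h_\ell}$ with $h_\ell$ rows. Note that $\mu_\ell\le\pi_\ell h_\ell\le2\mu_\ell$. We fix the variables $\iota_\ell$ at the end of the proof.

The next lemma is proved in Appendix B.

**Lemma 13.** *For each fixed $q\in\mathbb R^n$, with probability at least $1-2e^{-\Lambda}$,*
$$\|V^\top\Delta q\|_2\le C\Big(\Lambda\sum_\ell\frac{\theta_\ell\|q_\ell\|_2^2}{\mu_\ell}\Big)^{1/2}+C\Lambda\max_\ell\frac{\sqrt{\theta_\ell}\,\|q_\ell\|_2}{\mu_\ell}.$$

*Proof of Theorem 6.* *Step 1: the good event.* Let $c_0:=1/100$. When $\|q\|_2\le1$, (6) bounds the first term in Lemma 13 by $C\sqrt{\varepsilon/C_1}$. We apply the lemma to two kinds of vectors.

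- If $q$ is a column of $U$, then $\|q_\ell\|_2\le\sqrt{\theta_\ell}$. The second term is at most $C\varepsilon/C_1$.
- If $q=q^j:=(I_n-UU^\top)a_j$ with $j\notin J$, then $\|q_\ell\|_2\le\|A_\ell\|_2+\sqrt{\theta_\ell}$. The second term is at most $C/C_1$.

There are at most $d$ such vectors. For $C_1$ large enough, with probability at least $1-\delta/4$,
$$\|V^\top\Delta U\|_F\le c_0\sqrt{\varepsilon k},\qquad\|V^\top\Delta q^j\|_2\le c_0\quad(j\notin J).$$
Put $\sigma:=4c_0\sqrt\varepsilon\,\|r\|_2$. Lemma 11 and $\varepsilon\le\lambda^2$ give $c_0\sqrt{\varepsilon k}\le\sigma/\lambda\le4c_0$. Separating the two parts of $V$, we obtain
$$\|U^\top\Delta U\|_2\le4c_0,\quad\|U^\top\Delta r\|_2\le\sigma,\quad\|U^\top\Delta q^j\|_2\le c_0,\quad|\langle\Delta r,q^j\rangle|\le c_0\lambda.\tag{8}$$

*Step 2: accuracy.* Assume (8), and let $x^*+u$ minimize $F_S$. Write $Au=Uy+z$, where $y:=U^\top Au$ and $z:=\sum_{j\notin J}u_jq^j$. Then $z\perp E$ and $\|z\|_2\le\tau:=\|u_{J^c}\|_1$. By (5) and (8),
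$$\|SAu\|_2^2+B(u)\le2\sigma\|y\|_2+2c_0\lambda\tau.$$
The last term is at most $B(u)/2$ by (3), so
$$\|SAu\|_2^2+\tfrac12B(u)\le2\sigma\|y\|_2.\tag{9}$$
Using (3) again, $\tau\le8\sigma\|y\|_2/\lambda\le\|y\|_2$. Since $U^\top z=0$, (8) now gives
$$\|SAu\|_2^2\ge\|SUy\|_2^2+2\langle y,U^\top\Delta z\rangle\ge(1-6c_0)\|y\|_2^2\ge\tfrac12\|y\|_2^2.$$
With (9), this yields $\|y\|_2\le4\sigma$ and $B(u)\le16\sigma^2$. By (4),
$$F(x^*+u)-\mathrm{OPT}\le2\|y\|_2^2+B(u)\le48\sigma^2\le\varepsilon\,\mathrm{OPT}.$$

*Step 3: deterministic sizes.* By Markov's inequality, the conditional failure probability given $(\iota_\ell)$ exceeds $\delta$ with probability at most $1/4$. The size exceeds $4\sum_\ell\mu_\ell$ with probability at most $1/2$. Fix an outcome of $(\iota_\ell)$ for which neither happens, and apply (7). ∎

### E. Proof of Theorem 7

We give one instance for each term. In each part of the theorem, use the first instance if $\sqrt\nu/\lambda$ is at least twice the other term, which implies $\nu\ge4/\lambda^2$. Otherwise use the second instance for part (i) and the third for part (ii).

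*The term $\sqrt\nu/\lambda$.* Let $L:=\lfloor\nu\rfloor\ge\lambda^{-2}$ and $v:=\mathbf 1/\sqrt L$. Give each node one row of
$$A=\big[\tfrac12I_L,\ 4\lambda v\big],\qquad b=v.$$
Then $\|A\|_2^2\le1/2$, and the heterogeneity is at most $L$. Write the variable as $(x,t/(4\lambda))$, so that
$$F=\big\|\tfrac12x+(t-1)v\big\|_2^2+\lambda\|x\|_1+\tfrac14|t|.$$
Taking $x=0$ and $t=1$ shows that $\mathrm{OPT}\le1/4$.

Suppose that the set $I$ of nodes that are not silent has $|I|\le\sqrt L/(200\lambda)$. The point $x=2v_I$, $t=0$ fits all their rows exactly, so $\min F_S\le2\lambda|I|/\sqrt L\le1/100$. Every minimizer of $F_S$ therefore has $|t|\le1/25$ and $\|x\|_1\le1/(100\lambda)\le\sqrt L/100$. The component of its full residual along $v$ has magnitude at least $1-1/25-1/200$. Hence $F>0.9>2\,\mathrm{OPT}$, and $S$ is not $1$-accurate.

*The term $\lambda^{-2}$.* Use a single node, so that the heterogeneity is $1$. Let $N:=\lfloor1/(8\lambda^2)\rfloor\ge8$ and
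$$A=\begin{bmatrix}I_N\\0\end{bmatrix},\qquad b=\begin{bmatrix}2\lambda\mathbf 1\\\beta\end{bmatrix}\in\mathbb R^{N+1},$$
with $\beta=0$. Then $x^*=\frac32\lambda\mathbf 1$ and $\mathrm{OPT}=\frac74N\lambda^2$.

Some minimizer of $F_S$ has at most $m$ nonzero entries. To see this, fix any minimizer $\tilde x$ and take a basic optimal solution of the linear program $\min\{\|x\|_1:SAx=SA\tilde x\}$. By (4), each zero entry contributes at least $\frac94\lambda^2$ to $F-\mathrm{OPT}$. Thus $1$-accuracy requires $9(N-m)\le7N$, that is, $m\ge2N/9$.

*The term $1/(\varepsilon\lambda^2)$.* Use the same instance with $\beta=1/2$, and let $S=\omega G$. Suppose that $S$ is $\varepsilon$-accurate. By (4), every minimizer $x^*+u$ of $F_S$ has $\|u\|_2\le\sqrt\varepsilon\le\lambda$, so all its entries are positive. Hence $m\ge N$, and
$$2\omega^2A^\top G^\top G(r+Au)=-\lambda\mathbf 1.$$
Let the columns of $Q$ be an orthonormal basis of $\{Ay:y\perp\mathbf 1\}$. The last equation gives
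$$\|(GQ)^\top Gr\|_2=\|(GQ)^\top GAu\|_2\le\|G\|_2^2\sqrt\varepsilon.$$

Here $r=-(\frac\lambda2\mathbf 1,\frac12)$ is orthogonal to the columns of $Q$, so $Gr$ and $GQ$ are independent. The left side is thus distributed as $\|r\|_2$ times a product of independent chi variables with $m$ and $N-1$ degrees of freedom. With probability at least $3/4$, it is at least $c\sqrt{mN}$ while $\|G\|_2^2\le Cm$. This event meets the event that $S$ is $\varepsilon$-accurate, so $m\ge cN/\varepsilon$. ∎

### F. Weights for a Convex Cone

For $\alpha\in\mathbb R_+^L$, define
$$\|z\|_\alpha:=\sum_\ell\alpha_\ell\|z_\ell\|_2,\qquad\Psi_\alpha(g):=\max_{z\in\mathcal C_1}\big(\langle g,z\rangle-\|z\|_\alpha\big).$$
The next lemma is where the convexity of $\mathcal C$ enters.

**Lemma 14.** *Let $\mathcal C$ be a closed convex cone with $D=D(\mathcal C)$, and let $\eta\in(0,1]$. There is $\alpha\in\mathbb R_+^L$ with*
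$$\|\alpha\|_2\le4\sqrt{D\log(e/\eta)}\qquad\text{and}\qquad\mathbb E\Psi_\alpha(g)\le\eta\sqrt D.$$

*Proof.* *Step 1: a correlation inequality.* Let $Z:\mathbb R^n\to\mathcal C_1$ be measurable. Put $f_\ell:=\|Z_\ell\|_2$ and $x:=(\sum_\ell(\mathbb Ef_\ell)^2)^{1/2}\le1$. We claim that
$$\mathbb E\langle g,Z(g)\rangle\le4x\sqrt{D\log(e/x)},\tag{10}$$
where the right side is zero at $x=0$. That case is trivial, so let $x>0$ and $\rho^2:=1/(2\log(e/x))$.

Since $\mathcal C$ is closed and convex, $P_\rho Z$ takes values in $\mathcal C$. The operator $P_\rho$ is self-adjoint and multiplies linear functions by $\rho$. Therefore
$$\rho\,\mathbb E\langle g,Z\rangle=\mathbb E\langle g,P_\rho Z\rangle\le\mathbb E\big[\phi(g)\|P_\rho Z\|_2\big]\le\sqrt D\,\Big(\sum_\ell\|P_\rho f_\ell\|_{L^2}^2\Big)^{1/2}.$$
The last step uses the Cauchy–Schwarz inequality and $\|P_\rho Z_\ell\|_2\le P_\rho f_\ell$.

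Let $\vartheta:=2\rho^2/(1+\rho^2)$. Lemma 3(i) and interpolation give $\|P_\rho f_\ell\|_{L^2}\le\|f_\ell\|_{L^1}^{1-\vartheta}\|f_\ell\|_{L^2}^{\vartheta}$. Since $\sum_\ell\|f_\ell\|_{L^2}^2\le1$, Hölder's inequality over $\ell$ yields
$$\Big(\sum_\ell\|P_\rho f_\ell\|_{L^2}^2\Big)^{1/2}\le x^{1-\vartheta}\le x^{1-2\rho^2}\le ex.$$
This proves (10), because $e\sqrt2<4$.

*Step 2: minimax.* Put $R:=4\sqrt{D\log(e/\eta)}$ and
$$\Phi(\alpha,Z):=\mathbb E\langle g,Z\rangle-\sum_\ell\alpha_\ell\,\mathbb E\|Z_\ell\|_2.$$
Let $\alpha$ range over the compact convex set $\{\alpha\ge0:\|\alpha\|_2\le R\}$, and let $Z$ range over the convex subset of $L^2$ considered in Step 1. The function $\Phi$ is continuous, affine in $\alpha$ and concave in $Z$. Choosing $Z(g)$ pointwise shows that $\sup_Z\Phi(\alpha,Z)=\mathbb E\Psi_\alpha$, while $\min_\alpha\Phi(\alpha,Z)=\mathbb E\langle g,Z\rangle-Rx$. The minimax theorem [23] and (10) give
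$$\min_\alpha\mathbb E\Psi_\alpha\le4\sqrt D\sup_{0<x\le1}x\Big(\sqrt{\log(e/x)}-\sqrt{\log(e/\eta)}\Big).$$
The expression in the supremum is nonpositive for $x\ge\eta$. For $x<\eta$, it is at most $\frac12x\log(\eta/x)\le\eta/(2e)$. ∎

### G. Proof of Theorem 8

#### 1) Proof of Theorem 8(i)

We first show how to reduce the statistical dimension by a constant factor.

**Lemma 15.** *If $0<D=D(\mathcal C)\le L$, there is a set $I$ with $|I|\le C\sqrt{LD/\log(eL/D)}$ and $D(\mathcal C^I)\le D/4$.*

*Proof.* Let $\kappa:=D/L$, and let $\kappa_0$ be a small absolute constant. If $\kappa>\kappa_0$, take all the nodes. Otherwise apply Lemma 14 with $\eta=1/12$, so that $\|\alpha\|_2\le8\sqrt D$. The set $I_0:=\{\ell:\alpha_\ell>\kappa^{1/8}\}$ satisfies
$$|I_0|\le64D\kappa^{-1/4}=64\kappa^{1/4}\sqrt{LD}.$$

Let $\varphi$ be the standard normal density. For $\ell\notin I_0$, define $t_\ell\in(0,\infty]$ by $\varphi(t_\ell)=36\alpha_\ell$. For $\kappa_0$ small enough, this is possible and $t_\ell\ge\frac13\sqrt{\log(e/\kappa)}$. Draw independent standard normal variables $\gamma_1,\dots,\gamma_L$, and set
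$$I:=I_0\cup\{\ell\notin I_0:\gamma_\ell<-t_\ell\}.$$
Since $\mathbb P(\gamma_\ell<-t_\ell)\le\varphi(t_\ell)/t_\ell$ and $\|\alpha\|_1\le8\sqrt{LD}$,
$$\mathbb E|I|\le C\sqrt{LD/\log(e/\kappa)}.$$

Put $X_\ell:=\mathbb E[\gamma_\ell\mid I]$. If $\ell\notin I$, then $X_\ell=\varphi(t_\ell)/\mathbb P(\gamma_\ell\ge-t_\ell)\ge36\alpha_\ell$. Every $z\in\mathcal C^I$ vanishes at the nodes of $I$, and so satisfies $36\|z\|_\alpha\le\sum_\ell X_\ell\|z_\ell\|_2$. Consequently,
$$36\,\mathbb E\max_{z\in\mathcal C^I\cap\mathcal C_1}\|z\|_\alpha\le\mathbb E\max_{z\in\mathcal C_1}\sum_\ell X_\ell\|z_\ell\|_2\overset{(a)}{\le}\mathbb E\max_{z\in\mathcal C_1}\sum_\ell\gamma_\ell\|z_\ell\|_2\overset{(b)}{\le}W(\mathcal C)\le\sqrt D.$$
Step (a) is the conditional Jensen inequality. Step (b) is Lemma 3(ii), since $\sum_\ell(\|z_\ell\|_2-\|z'_\ell\|_2)^2\le\|z-z'\|_2^2$.

By Markov's inequality, some outcome has $|I|\le3\,\mathbb E|I|$ and $\|z\|_\alpha\le\sqrt D/12$ on $\mathcal C^I\cap\mathcal C_1$. For this set,
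$$W(\mathcal C^I)\le\mathbb E\Psi_\alpha+\sqrt D/12\le\sqrt D/6.$$
By (2), $D(\mathcal C^I)\le8D/36\le D/4$. ∎

Now apply Lemma 15 repeatedly, each time to the cone that remains. After $j$ steps its statistical dimension is at most $4^{-j}D$, so the next step adds at most $C2^{-j}\sqrt{LD/\log(eL/D)}$ nodes. Once the dimension is below $1/2$, the cone is $\{0\}$. Summing over $j$ proves part (i). ∎

#### 2) Proof of Theorem 8(ii)

Apply Lemma 14 with $\eta=L^{-1/2}$, and put $\alpha'_\ell:=\alpha_\ell+\sqrt{D/L}$. Then $\|\alpha'\|_2\le5\sqrt{D\log(eL)}$. Let $\mathcal T:=\{z\in\mathcal C:\|z\|_{\alpha'}\le1\}$. Each $z\in\mathcal T$ satisfies $\|z\|_2\le\sqrt{L/D}$ and $\langle g,z\rangle\le\|z\|_\alpha+\|z\|_2\Psi_\alpha(g)$. Hence
$$\mathbb E\max_{z\in\mathcal T}\langle g,z\rangle\le2.\tag{11}$$

Set $\beta_\ell:=48\alpha'_\ell$, $\pi_\ell:=\min\{1,\beta_\ell\}$ and $h_\ell:=\lceil\beta_\ell^2\rceil$. Let $\iota_\ell$ be independent Bernoulli variables with means $\pi_\ell$. Node $\ell$ uses $h_\ell$ standard Gaussian rows $g_{\ell i}$ if $\iota_\ell=1$, and is silent otherwise. The expected size is at most
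$$\sum_\ell(\beta_\ell^2+\beta_\ell)\le C\Big(D\log(eL)+\sqrt{LD\log(eL)}\Big).$$

Define
$$N(z):=\sum_\ell\sum_{i\le h_\ell}\iota_\ell h_\ell^{-1/2}|\langle g_{\ell i},z_\ell\rangle|.$$
The summands are independent, because each node has $h_\ell=1$ or $\pi_\ell=1$. A standard normal variable has mean absolute value above $2/3$, and $\pi_\ell\sqrt{h_\ell}\ge\beta_\ell$. Thus $\mathbb EN(z)\ge32\|z\|_{\alpha'}$. By Lemma 3(iii), Jensen's inequality and (11),
$$\mathbb E\max_{z\in\mathcal T}\big(\mathbb EN(z)-N(z)\big)\le2\,\mathbb E\max_{z\in\mathcal T}\sum_\ell\iota_\ell\langle g_\ell,z_\ell\rangle\le4.$$

The maximum on the left is nonnegative, since $0\in\mathcal T$. If $\ker S$ contains a nonzero point of $\mathcal C$, scaling that point to $\|z\|_{\alpha'}=1$ shows that the maximum is at least $32$. This event therefore has probability at most $1/8$.

By Markov's inequality, we can fix $(\iota_\ell)$ so that the size is at most twice its mean and the conditional failure probability is at most $1/2$. Stacking $\lceil\log_2(1/\delta)\rceil$ independent copies of each block reduces the failure probability to at most $\delta$. ∎

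#### 3) Proof of Theorem 8(iii)

For a small absolute constant $c_1\le1/10$, let $s:=\lfloor c_1\sqrt{LD_0/\log(eL/D_0)}\rfloor$. Let $\mathcal C$ be generated by the vectors $\mathbf 1-\mathbf 1_K$ with $|K|=s$. On any set of at most $s$ coordinates, some generator vanishes. Every determining set therefore has at least $s+1$ nodes.

It remains to bound $D(\mathcal C)$. If $s=0$, the cone is a ray and $D(\mathcal C)=1/2$. Otherwise write $z\in\mathcal C$ as $t(\mathbf 1-x)$, with $t\ge0$ and $x\in\operatorname{conv}\{\mathbf 1_K\}$. Then $\|z\|_2\ge\langle z,\mathbf 1\rangle/\sqrt L\ge0.9\,t\sqrt L$, so
$$\phi(g)\le\frac{10}{9\sqrt L}\Big(\max\{\langle g,\mathbf 1\rangle,0\}+\max_{|K|=s}|\langle g,\mathbf 1_K\rangle|\Big).$$
The last maximum is over at most $(eL/s)^s$ Gaussian variables of variance $s$. Taking $L^2$ norms,
$$\sqrt{D(\mathcal C)}\le\frac{10}9\Big(\frac1{\sqrt2}+Cs\sqrt{\frac{\log(eL/s)}L}\Big)\le0.8+Cc_1\sqrt{D_0\log(e/c_1)}.$$
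Since $D_0\ge1$, this is at most $\sqrt{D_0}$ for $c_1$ small enough. ∎

## IV. Conclusion

When the local sizes are fitted to the instance, heterogeneity adds a term of order $\sqrt\nu/\lambda$ to the size of a block-diagonal sketch for the LASSO. This term cannot be avoided, and it does not grow with the accuracy. In noiseless recovery with any convex regularizer, the worst-case number of nodes needed is $\Theta(\sqrt{LD/\log(eL/D)})$. Three questions remain: the Gaussian rate when $\varepsilon>\lambda^2$ and $\nu<\lambda^{-6}$, the logarithmic factor in Theorem 8(ii), and the communication needed to find near-optimal sizes.

## Appendix A: Proof of Lemma 12

If $\Sigma=0$, take $w=0$. Otherwise start from $w=\mathbf 1$. We reduce the support of $w$ in steps, keeping $\sum_\ell w_\ell\|v_\ell\|_2=\Sigma$.

Suppose that the support has size $N>N_0$. Let $\tau:=2\Sigma/N$, and let $I$ consist of the indices in the support with $w_\ell\|v_\ell\|_2\le\tau$. Then $N':=|I|\ge N/2$. Define vectors in $\mathbb R^I$ by
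$$y_0:=(w_\ell\|v_\ell\|_2)_{\ell\in I},\qquad y_j:=(w_\ell v_{\ell j})_{\ell\in I}\quad(1\le j\le d).$$
They satisfy $\sum_{j\ge1}\|y_j\|_2^2\le N'\tau^2$. Discard those that are zero. Put $t_j:=0$ for $j\in J\cup\{0\}$, and $t_j:=24\tau/\|y_j\|_2$ otherwise. Since $e^{-x}\le1/x$ for $x>0$,
$$\sum_je^{-t_j^2/16}\le|J|+1+\frac{N'}{36}\le\frac{N'}{32}+\frac{N'}{36}\le\frac{N'}{16}.$$

Let $\xi$ be given by Lemma 1. After changing its sign if necessary, at least $N'/4\ge N/8$ of its entries equal $-1$. Replace $w_\ell$ by $w_\ell(1+\xi_\ell)$ for $\ell\in I$.

The weights remain nonnegative, and the support shrinks to size at most $7N/8$. The sum $\sum_\ell w_\ell\|v_\ell\|_2$ is unchanged, as are the coordinates of $\sum_\ell w_\ell v_\ell$ in $J$. Every other coordinate changes by at most $24\tau=48\Sigma/N$.

Repeat until the support has size at most $N_0$. The values of $1/N$ over all steps sum to at most $8/N_0$, so $\|\zeta\|_\infty\le384\,\Sigma/N_0$. ∎

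## Appendix B: Proof of Lemma 13

Put $\bar\mu_\ell:=\pi_\ell h_\ell\ge\mu_\ell$ and $\kappa_\ell:=\sqrt{\theta_\ell}\,\|q_\ell\|_2$. Let $g_{\ell i}$ be the rows of $G_\ell$. Then
$$V^\top S^\top Sq=\sum_\ell\sum_{i\le h_\ell}X_{\ell i},\qquad X_{\ell i}:=\frac{\iota_\ell}{\bar\mu_\ell}\langle g_{\ell i},q_\ell\rangle V_\ell^\top g_{\ell i}.$$
The summands are independent, because each node has $h_\ell=1$ or $\pi_\ell=1$. Their means sum to $V^\top q$, since the omitted nodes have $V_\ell=0$.

For an integer $p\ge2$, Minkowski's inequality gives $\mathbb E\|V_\ell^\top g_{\ell i}\|_2^{2p}\le(2p-1)!!\,\theta_\ell^p$. By the Cauchy–Schwarz inequality and $(2p-1)!!\le2^pp!$,
$$\mathbb E\|X_{\ell i}\|_2^p\le\pi_\ell\,p!\,(2\kappa_\ell/\bar\mu_\ell)^p.$$
Centering multiplies this bound by at most $2^p$. Hence
$$\sum_{\ell,i}\mathbb E\|X_{\ell i}-\mathbb EX_{\ell i}\|_2^p\le p!\sum_\ell\bar\mu_\ell\Big(\frac{4\kappa_\ell}{\bar\mu_\ell}\Big)^p\le\frac{p!}2\sigma^2H^{p-2},$$
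where $\sigma^2:=32\sum_\ell\kappa_\ell^2/\mu_\ell$ and $H:=4\max_\ell\kappa_\ell/\mu_\ell$. Lemma 2 with $t=2\sigma\sqrt\Lambda+4H\Lambda$ completes the proof. ∎
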